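# Subtractive Attention via Squaring: Separation and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast approximations of softmax attention often keep their weights non-negative by *never subtracting*: they use positive features, sparsity or hashing. We determine the cost of this choice for Gaussian queries and keys in high dimension $d$, at any fixed inverse temperature $\beta$. Positive features, however they are learned, cannot beat uniform attention until there are $e^{\Omega(\sqrt d)}$ of them, and we give their exact error curve. On $n=e^{o(\sqrt d)}$ tokens, every subtraction-free mechanism that beats uniform attention needs $\Omega(n^2/\log^2 n)$ operations, even if it is tailored to the input. In contrast, *squaring* a signed kernel reaches any fixed accuracy with $d^{O(1)}$ features. We also prove that squaring is asymptotically optimal among all non-negative kernels with polynomially many features.

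## 1 Introduction

Attention lets each of $n$ queries $x_i\in\mathbb R^d$ average $n$ values, using a probability distribution over the keys $y_j\in\mathbb R^d$ (Vaswani et al., 2017). This distribution is

$$A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{l}e^{\beta S_{il}}},\qquad S_{ij}=S(x_i,y_j),\qquad S(x,y)=\frac{x\cdot y}{\sqrt d},$$

and applying it takes quadratic time. *Linear attention* avoids this cost by replacing the exponential with a kernel having $K$ features,

$$\kappa(x,y)=\sum\nolimits_{l=1}^K\varphi_l(x)\psi_l(y),\qquad\text{usually with}\quad\varphi_l\ge0,\quad\psi_l\ge0.\tag{1}$$

The features may be fixed (Katharopoulos et al., 2020), random (Choromanski et al., 2021) or learned (Zhang et al., 2024).

The sign constraint in Eq. (1) makes each normalized row a distribution. It is stronger than necessary, since *only the sum has to be non-negative*. For example, $(1+S/2)^2$ is a non-negative kernel with $O(d^2)$ features, most of which take both signs.

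How many features are needed to mimic softmax, and does the constraint matter? Kacham et al. (2024) note that guarantees for positive random features require exponential dimension, and ask for a low-dimensional kernel as good as softmax. Zhang et al. (2024) ask whether $O(d)$ features suffice, and report good results with learned positive ones. Both study model quality experimentally. To the best of our knowledge, the underlying approximation problem is open, even for Gaussian inputs.

We solve the Gaussian case with an idea from mixture modeling. Loconte et al. (2024) build valid distributions by *squaring* signed mixtures. They prove that additive models can be exponentially larger by decomposing them into non-negative products. Eq. (1) is such an additive model, over query–key pairs. Their separation concerns the exact computation of a purpose-built function, and relies on its zeros. Softmax has no zeros and we allow constant error, so our lower bounds need different arguments.

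**Contributions.** **i)** We give an explicit squared kernel reaching any fixed error with $d^{O(1)}$ features (Sec. 2). **ii)** We find the exact limiting error of the best positive features. It is approached by the features of Choromanski et al. (2021) at a modified temperature (Sec. 4.1). **iii)** We prove a near-quadratic lower bound for all subtraction-free mechanisms, with a sharp threshold at $\log n=\beta\sqrt d/2$ (Secs. 3 and 4.2). Finally, **iv)** we show that no other way of ensuring non-negativity improves on squaring (Sec. 4.3).

## 2 Subtractive Attention via Squaring

Queries and keys are independent samples from $\gamma=N(0,I_d)$. We fix $\beta>0$, with $\beta=1$ being the standard scaling, and take limits as $d\to\infty$. Let $Z\sim\gamma_1=N(0,1)$ have distribution function $\Phi$, and put

$$\Delta(t)=2\Phi(\max\{t,0\}/2)-1.$$

For $t\ge0$, this is the total variation (TV) distance between $N(0,1)$ and $N(t,1)$.

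**Measuring the error.** The error of a row-stochastic matrix $\hat A$ is

$$\operatorname{err}(\hat A)=\frac1{2n}\sum\nolimits_{i,j}|A_{ij}-\hat A_{ij}|.$$

Uniform attention, which ignores queries and keys, has limiting error $\Delta(\beta)$.

Lower bounds on this error carry over to two other criteria. By Pinsker's inequality, the excess cross-entropy used in attention distillation is at least $2\operatorname{err}^2$. For an independent value vector $v\sim N(0,I_n)$, we have $\mathbb E_v\|(A-\hat A)v\|^2=\|A-\hat A\|_F^2\ge4\operatorname{err}^2$, while $\mathbb E\|Av\|^2=O(1)$ (Lem. A.1). Constant error therefore implies constant relative error in the outputs.

**Definition 1 (Linear attention).** A *linear attention* with $K$ features is a kernel $\kappa=\sum_{l\le K}\varphi_l\psi_l\ge0$ with real measurable features, $\psi_l\in L^1(\gamma)$, and $\int\kappa(x,\cdot)\,d\gamma>0$ for all $x$. It is *positive* if all its features are non-negative.

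**Long contexts.** We compare kernels in the regime they are designed for. Let $\Gamma=\gamma\otimes\gamma$, and let $P_b$ and $Q$ have $\Gamma$-densities

$$p_b(x,y)=e^{bS(x,y)-b^2\|x\|^2/(2d)},\qquad q(x,y)=\frac{\kappa(x,y)}{\int\kappa(x,\cdot)\,d\gamma}.$$

By the law of large numbers, for fixed $d$ and $n\to\infty$, the expected error of the row-normalized matrix $\kappa(x_i,y_j)$ tends to

$$\operatorname{err}_\infty(\kappa)=\operatorname{TV}(P_\beta,Q).$$

**Squaring.** A *squared attention* of degree $k$ is $\kappa=|r(S)|^2$, where $r\ne0$ is a complex polynomial of degree at most $k$. Expanding it into monomials $x^\alpha y^\alpha$ gives $\binom{d+2k}{2k}$ real features. Its rows can thus be normalized and applied in time linear in $n$. Define

$$\varepsilon_k(\beta)=\min\Big\{\operatorname{TV}\big(|r|^2\gamma_1,\,N(\beta,1)\big):\ \deg r\le k,\ \textstyle\int|r|^2d\gamma_1=1\Big\}.$$

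**Proposition 1 (Error of squared attention).** For a minimizing $r$, $\operatorname{err}_\infty\to\varepsilon_k(\beta)$. Also, $\operatorname{err}\to\varepsilon_k(\beta)$ in probability whenever $n,d\to\infty$. Moreover,

$$\varepsilon_k(\beta)^2\le\Pr[\operatorname{Poisson}(\beta^2/4)>k].$$

For fixed $\eta\in(0,1)$ and $\beta\to\infty$, $\varepsilon_k(\beta)$ tends to $0$ if $k\ge(1+\eta)\beta^2/4$, and to $1$ if $k\le(1-\eta)\beta^2/4$.

The proof is in App. B.1. At $\beta=1$ it gives $\varepsilon_1<0.163$ and $\varepsilon_2<0.047$, whereas $\varepsilon_0=\Delta(1)\approx0.383$.

## 3 Deep Subtraction-Free Attention

Positive attention is shallow: values flow into $K$ sums, and from there to the outputs. A more general mechanism could stack such sums and choose its connections after seeing the input. Circuits cover both possibilities.

**Definition 2 (Attention circuit).** An *attention circuit* is a directed acyclic graph with $n$ input units holding scalar values, and $n$ output units. Every non-input unit computes a weighted sum of its inputs. The resulting linear map $\hat A$ must be row-stochastic. The *size* of the circuit is its number of edges. It is *monotonic* if all edge weights are non-negative.

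The graph and the weights may depend arbitrarily on all queries and keys, and we do not charge for finding them. Size counts only the work of applying the mechanism to the values.

## 4 Expressiveness of Squared Attention and Relationship to Other Mechanisms

We first place existing mechanisms within these definitions.

**Positive features** give monotonic circuits of size at most $2nK$. FAVOR+ (Choromanski et al., 2021) at inverse temperature $b$ uses

$$\varphi_l(x)=\psi_l(x)=K^{-1/2}e^{\omega_l\cdot\tilde x-\|\tilde x\|^2/2},\qquad\tilde x=(b/\sqrt d)^{1/2}x,\tag{2}$$

with independent $\omega_l\sim\gamma$. Likhosherstov et al. (2022; 2023) reduce its variance within larger parametric families. Our bounds assume no parametric form, symmetry or unbiasedness.

**Sparse and hashing-based attention** (Kitaev et al., 2020; Zaheer et al., 2020) give monotonic circuits with one edge per retained entry. Products and convex combinations of monotonic mechanisms are again monotonic, and their sizes add up to $O(n)$ extra edges. Methods that use signed corrections or matrix inverses fall outside this class.

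**Polynomial kernels** already exploit squaring. Kacham et al. (2024) square a sketch to keep weights non-negative. The Taylor kernel of Arora et al. (2024) is a squared attention, since $1+z+z^2/2=|z+1+\mathrm i|^2/2$. The construction is thus not new. Our contribution is to prove that its subtractions are necessary and that its form is optimal.

### 4.1 Exponential Separation of Squared and Positive Attention

Prop. 1 leaves open whether well-trained positive features could be equally efficient. They cannot.

**Theorem 1 (Error of positive features).** If $\log K/\sqrt d\to s\in[0,\infty)$, then

$$\inf\{\operatorname{err}_\infty(\kappa):\kappa\text{ is positive with }K\text{ features}\}\longrightarrow\Delta(\beta-s).$$

For $0<b<s$ with $b\le\beta$, the features in Eq. (2) have limiting error $\Delta(\beta-b)$.

We prove this in App. B.2. The main step shows that a product distribution of density at most $e^{s\sqrt d}$ can shift the score $S$ upward by at most $s$. Softmax shifts it by $\beta$.

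In particular, $e^{o(\sqrt d)}$ positive features are asymptotically no better than one. The number needed for vanishing error is $e^{(\beta+o(1))\sqrt d}$, so learning cannot improve the exponent of FAVOR+.

### 4.2 Near-Quadratic Separation from Monotonic Circuits

Depth, sparsity and access to the input do not remove the obstruction until the context is exponentially long in $\sqrt d$.

**Theorem 2 (Error of monotonic circuits).** Let $n\to\infty$ and $\log n/\sqrt d\to a\in[0,\infty)$, and fix $\xi>0$.

1. Let $W=o(n^2/\log^2n)$ if $a=0$, and $W=o(n^2/\log^{12}n)$ if $a>0$. With probability tending to one, every monotonic circuit of size at most $W$ has error at least $\Delta(\beta-2a)-\xi$.
2. Let $a>0$ and $0<b\le\beta$. With probability tending to one, some monotonic circuit of size at most $n^{1+b/(2a)+\xi}$ has error at most $\Delta(\beta-b)+\xi$.

The proof is in App. B.3. Together, the two parts show that $\Delta(\beta-2a)$ is the exact infimum of the limiting errors at size $n^{2-\Omega(1)}$.

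For example, take $d=\lceil\log^3n\rceil$. Squared attention reaches any fixed error at size $n\operatorname{polylog}n$. A monotonic circuit needs size $\Omega(n^2/\log^2n)$ to beat uniform attention by any fixed margin.

### 4.3 Optimality of Squaring

Some signed kernels are non-negative without being squares, and a kernel need not be a function of $S$. Neither freedom helps.

**Theorem 3 (Optimality of squared attention).** Fix an integer $k\ge0$ and let $K=o\big((d/\log^2d)^{2k+2}\big)$. Every linear attention with $K$ features satisfies

$$\operatorname{err}_\infty(\kappa)\ge\varepsilon_k(\beta)-o(1).$$

By Prop. 1, squared attention attains this bound with only $\binom{d+2k}{2k}$ features. The proof (App. B.4) shows that, after truncation, the score under any such kernel has a limiting density that is a polynomial times a Gaussian. A non-negative univariate polynomial is a squared modulus.

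This determines the best error at every polynomial budget, outside polylogarithmic windows below $d^2,d^4,\ldots$. For $k=0$, it says that $o(d^2/\log^4d)$ features of any sign cannot beat uniform attention. For a fixed error in $(0,1)$, the required number of features is $d^{(1/2+o(1))\beta^2}$, where $d\to\infty$ first and then $\beta\to\infty$.

## 5 Discussion & Conclusion

On Gaussian inputs, requiring non-negative attention *weights* is compatible with polynomially many features, while requiring non-negative *features* forces exponentially many in $\sqrt d$. The obstruction extends to every subtraction-free circuit, and squaring removes it optimally.

These results are asymptotic and assume isotropic inputs. Thms. 1 and 3 also take the long-context limit, which Thm. 2 does not. Trained heads may have low effective dimension, so we do not contradict the empirical success of learned features. Nor do we rule out small absolute error on a fixed bounded value vector, which is a weaker goal than matching the weights. Anisotropic inputs, and inverse temperatures growing with $d$, remain open.

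## A Background

We use the following standard results.

**Concentration** (see Vershynin, 2018). A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

**Halfspaces** (see Vershynin, 2018). Halfspaces in $\mathbb R^d$ induce at most $(N+1)^{d+1}$ subsets of any $N$ points. For every probability measure and $\eta>0$, some list of $O(d/\eta^2)$ points approximates the measures of all halfspaces within $\eta$.

**Hermite expansions** (see Janson, 1997). Let $\Pi_j$ be the projection of $L^2(\gamma)$ onto the span of the Hermite polynomials of degree $j$. For $p\ge2$, hypercontractivity gives $\|\Pi_jg\|_p\le(p-1)^{j/2}\|\Pi_jg\|_2$. Combining this with its dual gives

$$\|\Pi_jg\|_p\le(p-1)^j\|g\|_{p/(p-1)}.\tag{3}$$

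For $-1<\rho<1$ and $f,g\in L^2(\gamma)$, Mehler's formula states that

$$\int f(x)g(y)M_\rho(x,y)\,d\Gamma=\sum_{j\ge0}\rho^j\langle f,\Pi_jg\rangle,\tag{4}$$

$$M_\rho(x,y)=(1-\rho^2)^{-d/2}\exp\frac{2\rho\,x\cdot y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}.$$

If $f,g$ have bounded support, both sides are analytic in the complex disc $|\rho|<1$, so the identity holds there.

**John's theorem** (John, 1948). A real normed space of dimension $D$ admits an inner product with $\langle f,f\rangle\le\|f\|^2$, vectors $g_1,\ldots,g_N$ of norm one with $N\le2D^2$, and weights $\alpha_l>0$ summing to $D$, such that $f=\sum_l\alpha_l\langle f,g_l\rangle g_l$ for all $f$. By Cauchy–Schwarz,

$$\sum\nolimits_l\alpha_l|\langle f,g_l\rangle|\le\sqrt D\,\|f\|.\tag{5}$$

**Lemma A.1.** Fix $0\le b\le\beta$ and let $n,d\to\infty$.

1. Under $P_b$, $S$ converges in law to $N(b,1)$. Also, $\operatorname{TV}(P_b,P_\beta)\to\Delta(\beta-b)$.
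2. If $\Gamma(E_d)\to0$, then $P_b(E_d)\to0$.
3. If $g$ is measurable and $|g(z)|\le Ce^{C|z|}$, then $n^{-1}\sum_jg(S_{1j})\to\mathbb Eg(Z)$ in probability.
4. If $g_1,g_2\ge0$ are as in part 3 with $\mathbb Eg_1(Z)=\mathbb Eg_2(Z)=1$, then the average TV distance between the normalized rows of $g_1(S_{ij})$ and $g_2(S_{ij})$ tends to $\operatorname{TV}(g_1\gamma_1,g_2\gamma_1)$ in probability.
5. $\mathbb E\|A\|_F^2=O(1)$.

*Proof.* Put $\sigma=\|x\|/\sqrt d$, which tends to $1$ in probability. Under $P_b$ and given $x$, we have $y\sim N(bx/\sqrt d,I)$ and $S\sim N(b\sigma^2,\sigma^2)$. The conditional distance to $P_\beta$ is $\Delta((\beta-b)\sigma)$, which proves part 1.

Part 2 follows from Cauchy–Schwarz and $\int p_b^2\,d\Gamma=(1-2b^2/d)^{-d/2}=O(1)$.

Given $x_1$, the scores $S_{1j}$ are i.i.d. $N(0,\sigma^2)$. Chebyshev's inequality and continuity of $\mathbb Eg(\sigma Z)$ in $\sigma$ give part 3.

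Applying part 3 to $g_1$, $g_2$ and $|g_1-g_2|$ gives part 4 for one row. The row distances are bounded and identically distributed, so their average converges too.

Finally, let $\bar S_i$ be the mean score in row $i$. Jensen's inequality gives $A_{ij}\le n^{-1}e^{\beta(S_{ij}-\bar S_i)}$. Hence $\mathbb E\|A\|_F^2\le\mathbb Ee^{2\beta^2\sigma^2}=O(1)$. ∎

## B Proofs

### B.1 Error of Squared Attention

*Proof of Prop. 1.* Let $\ell(z)=e^{\beta z-\beta^2/2}$ be the $\gamma_1$-density of $N(\beta,1)$. The minimum defining $\varepsilon_k$ exists by compactness. Given $x$, the distance between $P_\beta$ and $Q$ is a bounded continuous function of $\sigma=\|x\|/\sqrt d>0$, equal to $\varepsilon_k$ at $\sigma=1$. This gives the first limit, and Lem. A.1(4) gives the second.

Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. Their generating function yields

$$u:=\sqrt\ell=e^{-\beta^2/8}\sum_{j\ge0}\frac{(\beta/2)^j}{\sqrt{j!}}\,h_j.$$

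Take $r$ to be the normalized truncation at degree $k$. Then $\langle u,r\rangle^2=\Pr[\operatorname{Poisson}(\beta^2/4)\le k]$, and

$$\tfrac12\|u^2-r^2\|_1\le\tfrac12\|u-r\|_2\|u+r\|_2=\sqrt{1-\langle u,r\rangle^2}.$$

This proves the Poisson bound. By Chebyshev's inequality, it vanishes as $\beta\to\infty$ when $k\ge(1+\eta)\beta^2/4$.

Conversely, $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Multiplication by $z$ therefore has norm at most $2\sqrt{j+1}$ on polynomials of degree at most $j$. Every admissible $r$ thus satisfies $\int z^{2l}|r|^2d\gamma_1\le(4(k+l))^l$.

Take $l=\lceil\beta\rceil$ and $t=\beta-\sqrt\beta$. If $k\le(1-\eta)\beta^2/4$, then $|r|^2\gamma_1$ has mass at most $(4(k+l)/t^2)^l\to0$ above $t$. The mass of $N(\beta,1)$ above $t$ tends to one. ∎

### B.2 Exponential Separation

We first bound what a single non-negative product can achieve.

**Lemma B.1 (Shift of a product distribution).** Fix $s\ge0$ and $\tau\in\mathbb R$, and let $L\le(s+o(1))\sqrt d$. Uniformly over probability measures $\mu,\nu$ with $\mu\otimes\nu\le e^L\Gamma$,

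$$(\mu\otimes\nu)(S>\tau)\le\Phi(s-\tau)+o(1).$$

*Proof.* By continuity of $\Phi$, we may increase $s$ slightly and assume $L=s\sqrt d$ with $s>0$. Take any sequence of such measures and let $(X,Y)\sim\mu\otimes\nu$. Both marginals are at most $e^L\gamma$.

Write $Y_U$ for the projection onto a subspace $U$. Jensen's inequality gives

$$\mathbb E\|Y_U\|^2\le4\log\mathbb Ee^{\|Y_U\|^2/4}\le4L+2\dim U,\tag{6}$$

and the same holds for $X$.

Call a unit vector $u$ *informative* if the law of $u\cdot Y$ has KL divergence greater than $d^{-1/8}$ from $\gamma_1$. Since $\gamma$ is a product measure in any orthonormal basis, these divergences sum to at most $\mathrm{KL}(\nu\|\gamma)\le L$ over an orthonormal family. A maximal orthonormal family of informative vectors therefore spans a space $V$ of dimension $O(d^{5/8})$. No unit vector in $V_0=V^\perp$ is informative.

Diagonalize $\mathbb EY_VY_V^\top$ on $V$. Let $V_1$ be spanned by the eigenvectors with eigenvalue at most $d^{1/8}$, and $V_2$ by the others. Eq. (6) gives $\dim V_2=O(d^{3/8})$. Write $S=S_0+S_1+S_2$, where $S_i=X_{V_i}\cdot Y_{V_i}/\sqrt d$.

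- **$S_0$ converges in law to $Z$.** Given $X$, it equals $\|X_{V_0}\|/\sqrt d$ times $u\cdot Y$, for a unit vector $u\in V_0$. By Pinsker's inequality, the law of $u\cdot Y$ is within $d^{-1/16}$ of $\gamma_1$ in TV. The prefactor tends to one in probability, because a fixed deviation has $\gamma$-probability $e^{-\Omega(d)}$ and $L=o(d)$.
- **$S_1$ tends to zero.** Independence and Eq. (6) give $\mathbb ES_1^2\le d^{-7/8}\,\mathbb E\|X_{V_1}\|^2=O(d^{-1/4})$.
- **$S_2$ is asymptotically at most $s$.** Fix $\eta>0$ and $s/(s+\eta)<\theta<1$. Under $\Gamma$, the mean of $e^{\theta\sqrt dS_2}$ is $(1-\theta^2)^{-\dim V_2/2}$. Hence
$$\Pr[S_2>s+\eta]\le\exp\big((s-\theta(s+\eta))\sqrt d+O(d^{3/8})\big)\to0.$$

It follows that $\limsup\Pr[S>\tau]\le\Phi(s+2\eta-\tau)$. Now let $\eta\to0$. ∎

For the upper bounds, we analyze Eq. (2) together with a *pruned* version. Given $\theta\in(0,1)$, pruning sets a feature to zero whenever $\omega_l\cdot\tilde x<\theta\|\tilde x\|^2$.

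**Lemma B.2 (Accuracy of FAVOR+).** Let $\log K/\sqrt d\to s>b>0$. With or without pruning,

$$\mathbb E_\omega\int|\kappa e^{-bS}-1|\,dP_b\to0.$$

*Proof.* Fix $x,y$ and put $z=\tilde x+\tilde y$. Let $R(\omega)=e^{\omega\cdot z-\|z\|^2/2}$, the $\gamma$-density of $N(z,I)$, and define

$$H=\{\omega:\ R\le K/d,\quad\omega\cdot\tilde x\ge\theta\|\tilde x\|^2,\quad\omega\cdot\tilde y\ge\theta\|\tilde y\|^2\}.$$

In both versions, $\kappa e^{-bS}$ is an average of $K$ i.i.d. variables lying between $R\mathbf 1_H$ and $R$. Since $\mathbb ER=1$ and $\mathbb ER^2\mathbf 1_H\le K/d$,

$$\mathbb E_\omega|\kappa e^{-bS}-1|\le d^{-1/2}+2\Pr_{\omega\sim N(z,I)}[\omega\notin H].$$

By Lem. A.1, outside a set of vanishing $P_b$-measure, $\|x\|^2$ and $\|y\|^2$ are $(1+o(1))d$ and $S=o(\sqrt d)$. For such a pair and $\omega\sim N(z,I)$, each of $\log R$, $\omega\cdot\tilde x$ and $\omega\cdot\tilde y$ is Gaussian with mean $(b+o(1))\sqrt d$ and standard deviation $O(d^{1/4})$. Since $\theta b<b<s$, the last probability vanishes. On all other pairs, the expectation is at most $2$. ∎

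We also use that, for non-negative $u,v$, the triangle inequality gives

$$\operatorname{TV}\big(u/\|u\|_1,\ v/\|v\|_1\big)\le\|u-v\|_1/\|u\|_1.\tag{7}$$

If $v=0$, this holds with any distribution in place of $v/\|v\|_1$.

*Proof of Thm. 1.*

**The upper bound.** Apply Eq. (7) for each $x$, with $u=e^{bS}$ and $v=\kappa$. Lem. B.2 gives $\mathbb E_\omega\operatorname{TV}(P_b,Q)\to0$. By Lem. A.1(1), the error tends to $\Delta(\beta-b)$ in probability. Let $b$ approach $\min\{s,\beta\}$. For $s=0$, use uniform attention.

**Positive attention as a mixture.** Discard features with $\int\psi_l\,d\gamma=0$, and put $g_l=\psi_l/\int\psi_l\,d\gamma$. Then $q=\sum_lc_l(x)g_l(y)$ almost everywhere, with $c_l\ge0$ and $\sum_lc_l=1$. Normalizing each nonzero $c_l$ gives

$$q(x,y)=\sum\nolimits_lw_lf_l(x)g_l(y),$$

where $f_l,g_l$ are $\gamma$-densities and $w$ is a probability vector.

**The lower bound.** Assume $s<\beta$. Let $\tau=(\beta+s)/2$ and $E=\{S>\tau,\ q\le d\}$. Since $\Gamma(q>d)\le1/d$, Lem. A.1 gives $P_\beta(E)\to\Phi(\beta-\tau)$.

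Components with $w_l<1/(dK)$ contribute at most $1/d$ to $Q(E)$. Consider any other component $\pi=f\gamma\otimes g\gamma$. On $E$ we have $f(x)g(y)\le M:=d^2K$.

The event that $f<1/d$ or $g<1/d$ has $\pi$-measure at most $2/d$. On the rest of $E$, we have $1/d\le f\le dM$. This part is covered by $O(\sqrt d)$ disjoint rectangles

$$R_i=\{e^i\le f<e^{i+1}\}\times\{g\le Me^{-i}\},\qquad i\in\mathbb Z.$$

Those with $\pi(R_i)<1/d$ have total mass $O(d^{-1/2})$. Conditioning $\pi$ on any other $R_i$ gives a product distribution of density at most $edM=e^{(s+o(1))\sqrt d}$, to which Lem. B.1 applies.

Summing over rectangles and components, $Q(E)\le\Phi(s-\tau)+o(1)$. Therefore

$$\operatorname{err}_\infty\ge\Phi(\beta-\tau)-\Phi(s-\tau)-o(1)=\Delta(\beta-s)-o(1).\qquad∎$$

### B.3 Separation from Monotonic Circuits

A circuit may depend on the sample, so we need a bound on all blocks of the score matrix at once.

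**Lemma B.3 (No dense blocks).** In the setting of Thm. 2, fix $\tau\in\mathbb R$ and $\delta\in(0,1)$. Put $c=\Phi(2a-\tau)$ and $G_{ij}=\mathbf 1[S_{ij}>\tau]-c$. Let $m=\lceil C\log n\rceil$ if $a=0$, for a large constant $C=C(\delta)$, and let $m=d^3$ if $a>0$. With probability tending to one,

$$\sum_{i\in I,\,j\in J}G_{ij}\le\delta m^2\qquad\text{for all }I,J\subseteq[n]\text{ with }|I|=m,\ |J|\le m.$$

*Proof.* **The case $a=0$.** Choose a $\Lambda$-Lipschitz function $h\ge\mathbf 1_{(\tau,\infty)}$ with $\mathbb Eh(Z)\le c+\delta/4$, where $\Lambda$ depends only on $\delta$.

Since $m\log n=o(d)$, a union bound shows that, with probability tending to one, every matrix of $m$ queries has operator norm at most $2\sqrt d$. Likewise, all queries have norm $(1+o(1))\sqrt d$. Condition on such queries.

For fixed $I,J$, the sum $\sum_{I\times J}(h(S_{ij})-c)$ has mean at most $\delta m^2/2$ for large $d$. By Cauchy–Schwarz, it is a $2\Lambda m$-Lipschitz function of the keys. It thus exceeds $\delta m^2$ with probability at most $e^{-\delta^2m^2/(32\Lambda^2)}$. A union bound over at most $(n+1)^{2m}$ pairs $(I,J)$ finishes this case.

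**The case $a>0$.** We turn a dense block into a product distribution that violates Lem. B.1. Put $\eta=\delta/7$, and let $N=O(d)$ be a number of points sufficient to approximate halfspaces within $\eta$. Let $\mathcal E$ be the class of sets of the form "points lying in at least $t$ of $N$ given halfspaces". It induces $e^{O(d^2\log n)}=e^{O(d^{5/2})}$ subsets of any $2n$ points.

With probability tending to one, the following holds:

> (∗) Every $B\in\mathcal E$ containing at least $d^{11/4}$ keys, or at least $d^{11/4}$ queries, has $\gamma(B)>1/n$.

Indeed, a fresh sample of size $n$ misses a given violating set with probability at least $(1-1/n)^n\ge1/4$. Pair the two samples and swap each pair at random. A fixed subset of at least $d^{11/4}$ points lands entirely in the first sample with probability at most $2^{-d^{11/4}}$. So (∗) fails with probability at most $8e^{O(d^{5/2})}2^{-d^{11/4}}\to0$.

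Assume (∗). Let $\nu$ be uniform on at least $\delta m$ keys, and let $\mu$ be any probability measure with $(\mu\otimes\nu)(S>\tau)\ge\alpha>2\eta$. The function $F(y)=\mu\{x:S(x,y)>\tau\}$ is uniformly within $\eta$ of an average $\tilde F$ of $N$ halfspace indicators.

The set $B=\{\tilde F\ge\alpha-2\eta\}$ belongs to $\mathcal E$. Since $\int\tilde F\,d\nu\ge\alpha-\eta$ and $\tilde F\le1$, we have $\nu(B)\ge\eta$. Thus $B$ contains at least $\eta\delta d^3$ keys, and (∗) gives $\gamma(B)>1/n$ for large $d$. Moreover, $F\ge\alpha-3\eta$ on $B$. We can therefore replace $\nu$ by $\gamma(\cdot\mid B)\le n\gamma$, lowering the bound $\alpha$ by $3\eta$. The same applies with queries and keys exchanged.

A block violating the lemma has $|J|>\delta m$, and more than a fraction $c+\delta$ of its scores exceed $\tau$. Apply the replacement to its keys and then to its queries. The result is a product distribution of density at most $n^2=e^{(2a+o(1))\sqrt d}$ with $\Pr[S>\tau]\ge c+\eta$. For large $d$, this contradicts Lem. B.1. ∎

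*Proof of Thm. 2.*

**Normalizing the circuit.** For part 1, assume $2a<\beta$, put $\tau=(\beta+2a)/2$, and work on the event of Lem. B.3. Take any monotonic circuit of size at most $W$. Remove edges of weight zero and units computing zero.

Each unit $v$ computes a linear form with non-negative coefficients. Normalize them to a distribution $\nu_v$ on $[n]$. At a sum unit, this distribution is a convex combination of those at its inputs. At the $i$-th output $o_i$, it is row $i$ of $\hat A$.

**Each unit specializes to few pairs.** Define the heavy keys and the favored queries of $v$ by

$$J_v=\{j:\nu_v(j)>1/m\},\qquad I_v=\Big\{i:\sum\nolimits_{j\notin J_v}\nu_v(j)G_{ij}>\delta\Big\}.$$

Clearly $|J_v|<m$. The restriction of $\nu_v$ to the complement of $J_v$ has entries at most $1/m$ and mass at most one. It is therefore a convex combination of vectors $\mathbf 1_J/m$ with $|J|\le m$. If $I_v$ had $m$ elements, summing over them would give a block violating Lem. B.3. Hence $|I_v|<m$. At an input unit, $I_v$ is empty.

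Now let

$$\mathcal Z=\bigcup_{v\text{ is an input of }u}(I_u\times J_v)\ \cup\ \bigcup_i\big(\{i\}\times J_{o_i}\big).$$

Then $|\mathcal Z|\le Wm^2+nm=o(n^2)$.

**The lower bound.** Let $E=\{(i,j)\notin\mathcal Z:S_{ij}>\tau\}$, and fix a row $i$. Start from $\nu_{o_i}$, and expand $\nu_u$ over the inputs of $u$ whenever $i\in I_u$. This process terminates. It writes row $i$ as a convex combination of distributions $\nu_v$ with $i\notin I_v$ and $\{i\}\times J_v\subseteq\mathcal Z$. Each of them satisfies

$$\sum_{j:(i,j)\in E}\nu_v(j)\le\sum_{j\notin J_v}\nu_v(j)\,\mathbf 1[S_{ij}>\tau]\le c+\delta.$$

Hence $n^{-1}\sum_E\hat A_{ij}\le c+\delta$. For softmax, Cauchy–Schwarz gives

$$\frac1n\sum_EA_{ij}\ge\frac1n\sum_{i,j}A_{ij}\mathbf 1[S_{ij}>\tau]-\frac{\sqrt{Wm^2+nm}}{n}\,\|A\|_F.$$

The right side does not depend on the circuit. It tends to $\Phi(\beta-\tau)$ in probability, by Lem. A.1(3), averaged over rows, and Lem. A.1(5). Subtracting the two bounds, every such circuit has error at least $\Delta(\beta-2a)-2\delta$ with probability tending to one. Choose $\delta\le\xi/2$.

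**The upper bound.** For part 2, use the pruned features with $K=\lceil e^{s\sqrt d}\rceil$ and $s>b$. Create one sum unit per feature and one edge per nonzero feature value, absorbing the row normalizations into the output edges. Connect any output whose row vanishes to the first input.

By Eq. (7), the distance from row $i$ to the softmax row at inverse temperature $b$ is at most

$$\frac{n^{-1}\sum_jp_b(x_i,y_j)\,|\kappa(x_i,y_j)e^{-bS_{ij}}-1|}{n^{-1}\sum_jp_b(x_i,y_j)}.$$

The numerator has vanishing mean by Lem. B.2, and the denominator tends to one in probability. The average row distance therefore tends to zero. By Lem. A.1(4), the error tends to $\Delta(\beta-b)$.

A feature value survives pruning with probability at most

$$\mathbb Ee^{-\theta^2\|\tilde x\|^2/2}=(1+\theta^2b/\sqrt d)^{-d/2}=e^{-\theta^2b\sqrt d/2+O(1)}.$$

The expected size is thus at most $n^{1+(s-\theta^2b/2)/a+o(1)}$. Take $s$ close to $b$ and $\theta$ close to one, and apply Markov's inequality. ∎

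### B.4 Optimality of Squaring

*Proof of Thm. 3.* Take any sequence of linear attentions with the stated number of features. It suffices to prove the bound along some further subsequence of any given subsequence.

**Choosing bounded features.** The functions $q(x,\cdot)$ have norm one and lie in a subspace of $L^1(\gamma)$ of dimension at most $K$. By John's theorem and Eq. (5), almost everywhere,

$$q(x,y)=\sum_{l=1}^Nf_l(x)g_l(y),\qquad N\le2K^2,\quad\|g_l\|_1=1,\quad\sum_l|f_l(x)|\le\sqrt K.$$

Put $M=dN$, and define

$$T=\{x:|\,\|x\|^2/d-1|\le d^{-1/4}\},\qquad T'=T\cap\Big\{\sum\nolimits_l|g_l|\le M\Big\}.$$

Both sets have $\gamma$-measure tending to one, so $P_\beta(T\times T')\to1$.

Replace $f_l$ by $f_l\mathbf 1_T$ and $g_l$ by $g_l\mathbf 1_{T'}$. The sum now represents the restriction of $Q$ to $T\times T'$. Let $\lambda_d$ be the image of this restriction under $S$. It is a non-negative measure of mass at most one.

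**High degrees vanish.** Define $c_j=d^{-j/2}\sum_l\langle f_l,\Pi_jg_l\rangle$, and take $p=\log d$. Since $\|g_l\|_1\le1$ and $\|g_l\|_\infty\le M$, we have $\|g_l\|_{p/(p-1)}\le M^{1/p}$. Eq. (3) then gives

$$|c_j|\le d^{-j/2}\sqrt K\,\mathbb E\max_l|\Pi_jg_l|\le\sqrt K\,(NM)^{1/p}\Big(\frac{\log d}{\sqrt d}\Big)^j.$$

As $NM$ is polynomial in $d$, $(NM)^{1/p}=O(1)$. By the assumption on $K$, for every fixed $t\in\mathbb R$,

$$\sum_{j\ge2k+2}|t|^j|c_j|\to0.$$

**The limit is a square.** Set $\rho=\mathrm it/\sqrt d$ in Eq. (4). On $T\times T$ we have $|S|\le2\sqrt d$, so $M_\rho=e^{\mathrm itS+t^2/2}+o(1)$ uniformly. Summing Eq. (4) over $l$ yields

$$\int e^{\mathrm itz}\,d\lambda_d(z)=e^{-t^2/2}\sum_{j=0}^{2k+1}c_j(\mathrm it)^j+o(1).$$

The left side has modulus at most one. Interpolation at $2k+2$ fixed values of $t$ shows that $c_0,\ldots,c_{2k+1}$ are bounded. Pass to a subsequence on which they converge to $c_j^*$.

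The limit of the right side is the Fourier transform of $w\gamma_1$, where $w=\sum_{j\le2k+1}c_j^*\mathrm{He}_j$. By Lévy's continuity theorem and uniqueness of Fourier transforms, $\lambda_d\to w\gamma_1$ weakly. In particular, $w\ge0$ and $\int w\,d\gamma_1\le1$.

The polynomial $\tilde w=w+1-\int w\,d\gamma_1$ is a $\gamma_1$-density with $\tilde w\ge w$. Being non-negative, it has even degree, hence degree at most $2k$. Its real roots have even multiplicity, and its other roots come in conjugate pairs. Therefore $\tilde w=|r|^2$ for a complex polynomial $r$ of degree at most $k$.

**The lower bound.** Let $\ell(z)=e^{\beta z-\beta^2/2}$ and $U=\{\ell>\tilde w\}$. The boundary of $U$ is countable, because $\ell-\tilde w$ is analytic and not identically zero. For $E=\{S\in U\}\cap(T\times T')$, weak convergence gives

$$\operatorname{err}_\infty\ge P_\beta(E)-Q(E)\longrightarrow\int_U(\ell-w)\,d\gamma_1\ge\int_U(\ell-\tilde w)\,d\gamma_1\ge\varepsilon_k(\beta).\qquad∎$$

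## C Additional Related Works

**Squared models** with complex parameters were studied by Loconte et al. (2025) and Wang & Van den Broeck (2025). An earlier approximate separation of the same kind is the quantum–classical gap for sampling disjoint sets (Ambainis et al., 2003). These works do not treat attention.

**Common information** (Wyner, 1975) governs the number of products needed to approximate many copies of a fixed distribution. For Gaussians of correlation $\rho\ge0$, it equals $\frac12\log\frac{1+\rho}{1-\rho}$ per coordinate (Xu et al., 2016). Substituting $\rho=\beta/\sqrt d$ suggests the endpoint $s=\beta$ of Thm. 1. That theory keeps $\rho$ fixed, however, and does not give our error curve.

**Hardness of attention** is known for worst-case inputs under complexity assumptions (Alman & Song, 2023; Haverbeck et al., 2026). Thm. 2 restricts the model of computation, but it is unconditional and holds on random inputs for which signed computation is fast.

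**Several proof ideas** have earlier sources. The entropy of one-dimensional projections in Lem. B.1 follows Chakrabarti & Regev (2012). The truncation in Lem. B.2 follows Chatterjee & Diaconis (2018), and pruning is a form of locality-sensitive filtering (Becker et al., 2016). Deriving monotonic lower bounds from the absence of large blocks goes back to Nechiporuk, Mehlhorn and Pippenger (see Jukna & Sergeev, 2013); App. B.3 gives a version that tolerates constant error. Finally, Ghorbani et al. (2021) found a polynomial staircase for random features under squared loss. Thm. 3 concerns arbitrary features under total variation, where non-negativity removes the odd steps.
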